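# Limits of perfect sampling using composite bounding chains: the Dirichlet-multinomial model in high dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

Stein & Meng (2013) combined two bounding chains into a perfect sampler for the hyperparameters of the Dirichlet-multinomial model. We determine its running time at the best block size on every dataset, up to a factor polynomial in the total count $T$ and the number of categories $k$. We assume a uniform prior on the mean vector and a $\mathrm{Ga}(b,1)$ prior on the concentration parameter, with $b\in\{1,\ldots,k\}$; their default is $b=k$. The running time is governed by the deepest valley in the posterior density of the log concentration. No choice of coupling, bounding sets or fixed schedule for their updates can gain more than a polynomial factor. For $T\geqslant 3k$ and $k\to\infty$, the worst-case time is $k^{\{3-2\sqrt2+o(1)\}(T+b)}$. Superexponential times also occur on data generated by the model. Under the default prior, with Zipf category frequencies, fixed row totals and concentration, and a number of rows proportional to $k$, the time changes from polynomial to $k^{\Theta(k)}$ at an explicit threshold.

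*Some key words*: Bounding chain; Coupling from the past; Data augmentation; Lower bound; Phase transition; Poincaré inequality; Zipf's law.

## 1. The Dirichlet-multinomial model

Counts of words or species often involve thousands of categories, so the usefulness of a sampler for the Dirichlet-multinomial model depends on how it scales. Stein & Meng (2013) obtained exact posterior draws by alternating between two bounding chains. They bounded the expected running time in terms of a coalescence probability, which they estimated by simulation. In their experiments the time appeared to grow sublinearly with the dimension and the sample size. This leaves open how large the time can be, and whether a better combination of chains could reduce it.

In this paper we answer both questions through one number, the depth $H$ of a univariate posterior density. Theorem 1 shows that every sampler in a broad class needs $e^H$ iterations and that the composite algorithm achieves this, both up to polynomial factors. Theorem 2 finds the largest possible depth in high dimensions, including its leading constant. Theorem 3 locates a phase transition for data with Zipf frequencies.

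The role of a critical depth is familiar from simulated annealing (Holley & Stroock, 1988), and multimodality has been used to prove exponential lower bounds for other Gibbs samplers (Woodard & Rosenthal, 2013). General theories for hierarchical models (Ascolani & Zanella, 2024) and mean-field chains (Jonasson, 2026) keep the dimension of the hyperparameter or summary statistic fixed. Our constants are free of the dimension, and the superexponential times arise from its growth. Limits on bounding chains for graph colourings are given by Ding et al. (2025).

Let $y$ be an $N\times k$ table of counts, with $k\geqslant2$ and row totals $n_i\geqslant1$. Put $T=\sum_i n_i$ and $S=T+k$. Write the Dirichlet parameter as $\alpha=\omega\lambda$, where $\omega=\sum_j\alpha_j$, and let $(a)_m=a(a+1)\cdots(a+m-1)$. The likelihood is proportional to $\prod_i\{\prod_j(\alpha_j)_{y_{ij}}/(\omega)_{n_i}\}$. Throughout we use the independent priors
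$$
\lambda\sim\mathrm{Dir}(1,\ldots,1),\qquad \omega\sim\mathrm{Ga}(b,1),\qquad b\in\{1,\ldots,k\}. \tag{1}
$$
When $b=k$ the $\alpha_j$ are independent standard exponential variables, as in the experiments of Stein & Meng. The letter $C$ denotes an absolute constant that may change between appearances.

## 2. The data augmentation and the depth of the posterior

Define integers $c_j(m)$ by $\prod_i(a)_{y_{ij}}=\sum_m c_j(m)a^m$. The augmented posterior of Stein & Meng is
$$
\pi(\alpha,z)\propto\frac{\omega^{b-k}e^{-\omega}}{\prod_i(\omega)_{n_i}}\prod_{j=1}^k c_j(z_j)\alpha_j^{z_j}. \tag{2}
$$
Given $\alpha$, each $z_j$ is a sum of independent Bernoulli variables with means $\alpha_j/(\alpha_j+m)$, for $i=1,\ldots,N$ and $0\leqslant m<y_{ij}$. The augmented total $K=\sum_jz_j$ thus lies between $D$, the number of nonzero cells, and $T$. Since no row is empty, $D\geqslant N$.

We always write $x=\log\omega$. Given $z$, the variables $\lambda$ and $x$ are independent, $\lambda\sim\mathrm{Dir}(z_1+1,\ldots,z_k+1)$, and $x$ has density
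$$
q_K(x)\propto e^{Kx-V(x)},\qquad V(x)=\omega-bx+\sum_i\log(\omega)_{n_i}.
$$
The function $V$ is convex, because
$$
V'(x)=\omega-b+\sum_i\sum_{m=0}^{n_i-1}\frac{\omega}{\omega+m},\qquad
V''(x)=\omega+\sum_i\sum_{m=1}^{n_i-1}\frac{\omega m}{(\omega+m)^2}. \tag{3}
$$
Let $f$ be the marginal posterior density of $x$, and let $\ell=\log f$. With $E_0$ denoting prior expectation over $\lambda$,
$$
\ell=\Lambda-V+\text{constant},\qquad \Lambda(x)=\log E_0\Big\{\prod_{i,j}(\omega\lambda_j)_{y_{ij}}\Big\}.
$$
Expanding in powers of $\omega$ gives $\Lambda'(x)=E(K\mid x)$ and $\Lambda''(x)=\mathrm{var}(K\mid x)$ under $\pi$.

The depth of the posterior is
$$
H=\sup_{x_1\leqslant x_2\leqslant x_3}\big[\min\{\ell(x_1),\ell(x_3)\}-\ell(x_2)\big]. \tag{4}
$$
It is zero exactly when $f$ is unimodal. Let $H_0$ be the same supremum with all three points restricted to $[0,\log k]$.

**Lemma 1.** *For every dataset and all $x<x'$,*
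$$
\max(1-S\omega,\,-S-\omega)\leqslant\ell'(x)\leqslant S-\omega, \tag{5}
$$
$$
\ell'(x')-\ell'(x)\leqslant T-D, \tag{6}
$$
$$
\ell'(x)\leqslant b-\omega+\min(D,\,kS/\omega). \tag{7}
$$
*The bounds* (5) *also hold for $(\log q_K)'$. Moreover, $H_0\leqslant H\leqslant H_0+S$.*

*Proof.* The double sum in $V'$ lies between $N$ and $\min\{T,\,N+(T-N)\omega\}$. Since $N\leqslant K\leqslant T$, this gives (5) for $K-V'$, and hence for $\ell'=E(K\mid x)-V'$. Inequality (6) holds because $D\leqslant\Lambda'\leqslant T$ and $V$ is convex.

For (7), comparison with an integral gives
$$
a\log(1+n/a)\leqslant\sum_{m=0}^{n-1}\frac a{a+m}\leqslant a\log(1+n/a)+\frac n{a+n}.
$$
By Jensen's inequality, $\sum_j\alpha_j\log(1+y_{ij}/\alpha_j)\leqslant\omega\log(1+n_i/\omega)$. Therefore
$$
E(K\mid\alpha)-V'(x)\leqslant b-\omega+W,\qquad W=\sum_{i,j}\frac{y_{ij}}{\alpha_j+y_{ij}}.
$$
We have both $W\leqslant D$ and $W\leqslant\sum_jE(z_j\mid\alpha)/\alpha_j$. Also, $E(z_j/\lambda_j\mid z,\omega)$ equals $K+k-1$ if $z_j\geqslant1$, and is zero otherwise. Thus $E(W\mid\omega)\leqslant kS/\omega$, which proves (7).

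By (5), $\ell$ falls by at most $S$ over any subinterval of $(-\infty,0]$. By (7), it rises by at most $S$ over any subinterval of $[\log k,\infty)$. A triple in (4) whose value exceeds $S$ therefore has $0<x_2<\log k$. Replacing $x_1$ by $\max(x_1,0)$ and $x_3$ by $\min(x_3,\log k)$ lowers that value by at most $S$. □

The next lemma removes the integration over $\lambda$. Let $\hat\lambda_j=\sum_iy_{ij}/T$.

**Lemma 2.** *For every $x$, and every vector $\lambda^0$ that is positive wherever $\hat\lambda$ is,*
$$
\Big|\Lambda(x)-\sum_{i,j}\log(\omega\lambda^0_j)_{y_{ij}}\Big|\leqslant S+T\sum_{j:\hat\lambda_j>0}\hat\lambda_j\,\big|\log(\hat\lambda_j/\lambda_j^0)\big|.
$$

*Proof.* Fix $\omega$ and let $G(\lambda)=\sum_{i,j}\log(\omega\lambda_j)_{y_{ij}}$. Its derivative in $\log\lambda_j$ lies in $[0,T\hat\lambda_j]$, so it suffices to treat $\lambda^0=\hat\lambda$. Since $\max(\log t,0)\leqslant t$, every probability vector $\lambda$ has $G(\lambda)\leqslant G(\hat\lambda)+T$. The event that $\lambda_j\geqslant\hat\lambda_j/2$ for all $j$ has prior probability $2^{1-k}$, and on it $G(\lambda)\geqslant G(\hat\lambda)-T\log2$. Hence $|\Lambda(x)-G(\hat\lambda)|\leqslant S$. □

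## 3. Perfect sampling on a given dataset

### 3·1. *Alternating samplers*

Call a sampler *alternating* if each iteration consists of a $\pi$-preserving move that holds $K$ fixed, followed by a $\pi$-preserving move that holds $\omega$ fixed. The moves may depend on the data and may vary between iterations according to any schedule chosen in advance. Iterations are implemented by independent random maps, with any coupling between starting states.

Let $\tau$ be the number of iterations until coalescence is detected. We assume only that detection is valid, so that on the event $\tau\leqslant t$ the composition of the $t$ maps is constant. The lower bound below concerns any $t$ consecutive maps, so it also applies to coupling from the past (Propp & Wilson, 1996).

Both updates of Stein & Meng are of this form. Their vector update draws $\alpha$ given $z$, and then $z$ given $\alpha$. Their componentwise sweep draws $\alpha_1,z_1,\ldots,\alpha_k,z_k$ from the full conditionals. Its $z$ draws can be postponed to the end of the sweep, because the conditional of $\alpha_j$ involves $z$ only through $z_j$. The class also includes much stronger moves, such as a joint draw of $(\lambda,z)$ given $\omega$.

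Their composite algorithm starts with one vector update, which we count as an iteration. It then repeats blocks of $M-1$ sweeps and one vector update. We use three facts from their §§ 3–4, all valid under (1).

First, the sweeps are coupled monotonically in the coordinatewise order $\preceq$, and the bounding set is the box between a lower and an upper path.

Second, the initial box has corners
$$
\alpha_j^{\rm L}=\frac{\omega^{\rm L}\gamma_j^{\rm L}}{\sum_l\gamma_l^{\rm U}},\qquad
\alpha_j^{\rm U}=\frac{\omega^{\rm U}\gamma_j^{\rm U}}{\sum_l\gamma_l^{\rm L}}. \tag{8}
$$
Here $\omega^{\rm L}\sim\pi(\omega\mid z^{\min})$ and $\gamma_j^{\rm L}\sim\mathrm{Ga}(1+z_j^{\min},1)$, where $z^{\min}$ is the smallest value of $z$. The upper variables use the largest value $z^{\max}$.

Third, if $Z_{M-1}$ is the bounding set for $z$ after the first $M-1$ sweeps, their Theorem 1 gives
$$
E(\tau)\leqslant1+M/\mathrm{pr}(|Z_{M-1}|=1). \tag{9}
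$$

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold for every dataset and every prior* (1).

(i) *Every alternating sampler satisfies $\mathrm{pr}(\tau\leqslant t)\leqslant32\,S\,t\,e^{-H}$, and hence $E(\tau)\geqslant e^H/(64S)$.*

(ii) *The composite algorithm with block size $M\geqslant C_0S^8e^H$ satisfies $E(\tau)\leqslant2M+1$.*

With the smallest block size allowed in (ii), the composite algorithm is therefore within a factor $CS^9$ of every alternating sampler, even one designed for the dataset at hand. We have not tried to optimize the powers of $S$.

### 3·2. *Lower bound*

We use a bottleneck argument of the kind developed by Sinclair & Jerrum (1989). The augmented chain can make large jumps, so we must show that jumping over a valley is about as unlikely as visiting its floor.

*Proof of Theorem* 1(i). Let $Q_K$ be the distribution function of $q_K$. We claim that
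$$
\min\{Q_K(x),1-Q_K(x)\}\leqslant4q_K(x). \tag{10}
$$
At the mode $\hat x$ of $q_K$, equation (3) gives
$$
\omega+\sum_i\sum_{m=1}^{n_i-1}\frac{\omega}{\omega+m}=K+b-N\geqslant1.
$$
If $\omega\leqslant1$ there, then $m/(\omega+m)\geqslant1/2$ for $m\geqslant1$, so $V''(\hat x)\geqslant1/2$. If $\omega>1$ the same bound is immediate. Termwise differentiation shows that $|V'''|\leqslant V''$, so $V''(\hat x\pm t)\geqslant e^{-t}/2$ for $t\geqslant0$. Integrating twice gives $q_K(\hat x\pm t)\leqslant q_K(\hat x)e^{-(t-1)/2}$. The mass on each side of $\hat x$ is thus at most $4q_K(\hat x)$. By log-concavity, $Q_K/q_K$ increases and $(1-Q_K)/q_K$ decreases, and (10) follows.

By (5), $\ell$ increases below $-\log S$ and decreases above $\log S$, so (4) is attained by a triple in $[-\log S,\log S]$. Also $|\ell'|\leqslant3S$ below $\log(2S)$. Integrating $f$ over $[x_1-\log2,x_1]$ and $[x_3,x_3+\log2]$ gives
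$$
\min\{\pi(x\leqslant x_2),\,\pi(x>x_2)\}\geqslant e^Hf(x_2)/(4S). \tag{11}
$$

Now run the chain in stationarity. Only the first move of an iteration changes $x$. Given $K$, its values before and after that move both have density $q_K$. By (10), the probability of crossing $x_2$ in a specified direction during one iteration is at most $4E\{q_K(x_2)\}=4f(x_2)$.

Start one path from $\pi(\cdot\mid x\leqslant x_2)$ and another from $\pi(\cdot\mid x>x_2)$, independently of the random maps. By (11), each leaves its initial side within $t$ iterations with probability at most $16Ste^{-H}$. Coalescence requires one of them to do so. This proves the probability bound, and integrating it gives the bound on $E(\tau)$. □

### 3·3. *Upper bound*

Say that a real random variable $X$ satisfies a Poincaré inequality with constant $\beta$ if $\mathrm{var}\{\varphi(X)\}\leqslant\beta E\{\varphi'(X)^2\}$ for all bounded smooth $\varphi$.

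**Lemma 3.** (i) *If $X$ has a positive log-concave density on $(0,\infty)$, then $\log X$ satisfies a Poincaré inequality with constant* $16$.

(ii) *The density $f$ satisfies a Poincaré inequality with constant $Ce^H\log^2S$.*

*Proof.* We use a form of Hardy's inequality. Let $g$ be positive and integrable. Suppose that, for every $x$, the integral of $g$ beyond $x$ in the direction away from a fixed point $x_0$ is at most $Bg(x)$. Integration by parts gives $\int\{\varphi-\varphi(x_0)\}^2g\leqslant2B\int|\varphi-\varphi(x_0)|\,|\varphi'|\,g$. By the Cauchy–Schwarz inequality,
$$
\int\{\varphi-\varphi(x_0)\}^2g\leqslant4B^2\int(\varphi')^2g. \tag{12}
$$

For (i), let $p$ and $F$ be the density and distribution function of $X$. The hazard rate increases, so
$$
F(a)\leqslant-\log\{1-F(a)\}\leqslant ap(a)/\{1-F(a)\}.
$$
Thus (12) applies to the density of $\log X$, with $x_0$ its median and $B=2$.

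For (ii) we use a perturbation argument, as in Holley & Stroock (1987). Let
$$
g(x)=\min\Big\{\sup_{x'\leqslant x}f(x'),\ \sup_{x'\geqslant x}f(x')\Big\}.
$$
This function is unimodal, and $f\leqslant g\leqslant e^Hf$. By (5), for $|x|\geqslant\log(2S)$ it equals $f$ and decays outwards at exponential rate at least $1/2$. Hence (12) holds with $x_0$ a mode and $B=2\log(2S)+2$. Replace $g$ by $f$ on the left and by $e^Hf$ on the right. □

We next show that $x$ is the only direction in which a sweep can be more than polynomially slow. The method, due to Bauerschmidt & Bodineau (2019) for spin systems, is to write the target as a mixture of product measures. Our mixing variable is a version of the auxiliary variable of Escobar & West (1995).

**Lemma 4.** *Let $P$ be the transition operator of one componentwise sweep. Every $h\in L^2(\pi)$ with mean zero satisfies*
$$
\|Ph\|\leqslant\exp\{-e^{-H}/(CS^6)\}\,\|h\|.
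$$

*Proof.* We may assume that $h$ is bounded. Write $P=\Pi_{2k}\cdots\Pi_1$, where each $\Pi_r$ is conditional expectation given all coordinates but one. Put $\mathcal E(h)=\sum_r\|h-\Pi_rh\|^2$.

Factor $\omega^{k-b}\prod_i(\omega)_{n_i}=\prod_r(\omega+m_r)$, with $m_r\geqslant0$. Let the $\varepsilon_r$ be standard exponential variables, independent of each other and of $(\alpha,z)$, and set
$$
s=1+\sum_r\frac{\varepsilon_r}{\omega+m_r}.
$$
Given $(\alpha,z)$, the density of $s$ is $e^{-\omega(s-1)}\prod_r(\omega+m_r)$ times a function of $s$ alone. By (2), the pairs $(\alpha_j,z_j)$ are therefore independent given $s$, with densities proportional to $c_j(z_j)\alpha_j^{z_j}e^{-s\alpha_j}$.

Consider one pair, conditioning throughout this paragraph on $s$ and on the other pairs. The density of $\alpha_j$ is proportional to $e^{-s\alpha_j}\prod_i(\alpha_j)_{y_{ij}}$, which is log-concave. Let $\bar h=E(h\mid z_j)$. The derivative of $E(\bar h\mid\alpha_j)$ in $\log\alpha_j$ is $\mathrm{cov}(\bar h,z_j\mid\alpha_j)$, and $\mathrm{var}(z_j\mid\alpha_j)\leqslant T/4$. Lemma 3(i) and the Cauchy–Schwarz inequality give
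$$
\mathrm{var}(\bar h)\leqslant(1+4T)\,E\{\mathrm{var}(\bar h\mid\alpha_j)\}.
$$
Moreover,
$$
E\{\mathrm{var}(\bar h\mid\alpha_j)\}\leqslant E\big[\{\bar h-E(h\mid\alpha_j)\}^2\big]\leqslant2E\{\mathrm{var}(h\mid z_j)\}+2E\{\mathrm{var}(h\mid\alpha_j)\}.
$$
Since $3+8T\leqslant8S$, it follows that
$$
\mathrm{var}(h)\leqslant8S\big[E\{\mathrm{var}(h\mid z_j)\}+E\{\mathrm{var}(h\mid\alpha_j)\}\big].
$$

The variance of a function of independent variables is at most the sum of its expected variances in each variable separately (Efron & Stein, 1981). Apply this to the pairs given $s$. Removing $s$ from a conditioning set can only increase an expected conditional variance, so
$$
E\{\mathrm{var}(h\mid s)\}\leqslant8S\,\mathcal E(h). \tag{13}
$$

Next, $\log s$ is a function of the independent variables $x$ and $\log\varepsilon_r$. Its derivative in $x$ has absolute value at most one. Its derivatives in the $\log\varepsilon_r$ are positive and sum to at most one. By Lemma 3 and the Efron–Stein inequality, $\log s$ satisfies a Poincaré inequality with constant $Ce^H\log^2S$.

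The derivative of $E(h\mid s)$ in $\log s$ is $-\mathrm{cov}(h,s\omega\mid s)$. Given $(s,z)$, we have $s\omega\sim\mathrm{Ga}(K+k,1)$, so $\mathrm{var}(s\omega\mid s)\leqslant S+T^2/4\leqslant S^2$. Consequently
$$
\mathrm{var}\{E(h\mid s)\}\leqslant CS^2e^H(\log^2S)\,E\{\mathrm{var}(h\mid s)\}.
$$
Combining this with (13),
$$
\|h\|^2\leqslant CS^3e^H(\log^2S)\,\mathcal E(h). \tag{14}
$$

Finally, let $h_0=h$ and $h_r=\Pi_rh_{r-1}$. By orthogonality,
$$
\Delta=\|h\|^2-\|Ph\|^2=\sum_r\|h_r-h_{r-1}\|^2.
$$
Because $h_r$ lies in the range of $\Pi_r$, we have $\|h-\Pi_rh\|^2\leqslant\|h-h_r\|^2\leqslant2k\Delta$. Thus $\mathcal E(h)\leqslant4k^2\Delta$, and (14) gives the result. □

It remains to pass from mixing to coalescence. We follow the monotonicity argument of Propp & Wilson (1996), with an extra step because $\alpha$ has no largest value.

*Proof of Theorem* 1(ii). By (5), every $q_K$ gives probability at most $2e^{-t/2}$ to $|x|>\log(2S)+t$. Each $\gamma_j^{\rm L}$ stochastically dominates a standard exponential variable, and $E(\sum_j\gamma_j^{\rm U})=S$. Hence, with probability at least $3/4$,
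$$
\omega^{\rm L}\geqslant\frac1{CS},\quad \omega^{\rm U}\leqslant CS,\quad \min_j\gamma_j^{\rm L}\geqslant\frac1{CS},\quad \sum_j\gamma_j^{\rm L}\geqslant\frac1C,\quad \sum_j\gamma_j^{\rm U}\leqslant CS.
$$
Condition on such an initialization. By (8), $\sum_j\alpha_j^{\rm U}\leqslant CS^2$ and $\min_j\alpha_j^{\rm L}\geqslant\epsilon$, where $\epsilon=1/(CS^3)$. Define
$$
A^{\rm U}=\{\alpha\succeq\alpha^{\rm U},\ z=z^{\max}\},\qquad A^{\rm L}=\{\alpha\preceq\alpha^{\rm L},\ z=z^{\min}\}.
$$

Since $\prod_j(\alpha_j)_{y_{ij}}\leqslant(\omega)_{n_i}$, the right-hand side of (2) has total mass at most $\Gamma(b)/\Gamma(k)\leqslant1$. At the two extreme values of $z$ all coefficients $c_j(z_j)$ are at least one, so there
$$
\pi(\alpha,z)\geqslant e^{-\omega}(\omega+S)^{-S}\prod_j\alpha_j^{z_j}.
$$
Integrating over $\prod_j[\alpha_j^{\rm U}+1,\alpha_j^{\rm U}+2]$ and over $[\epsilon/2,\epsilon]^k$ shows that $\pi(A^{\rm U})$ and $\pi(A^{\rm L})$ are both at least $e^{-CS^2}$.

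Start two additional paths from $\pi(\cdot\mid A^{\rm U})$ and $\pi(\cdot\mid A^{\rm L})$, and update them with the algorithm's random inputs. By monotonicity they enclose its bounding box throughout the first $M-1$ sweeps. Let $K_t^{\rm U}\geqslant K_t^{\rm L}$ be their augmented totals after $t$ sweeps. Equality of these integers forces $|Z_t|=1$. Lemma 4, applied to $K-E_\pi(K)$, and the Cauchy–Schwarz inequality now give
$$
\mathrm{pr}(|Z_t|>1)\leqslant E(K_t^{\rm U}-K_t^{\rm L})\leqslant2T\exp\{CS^2-te^{-H}/(CS^6)\}.
$$
At $t=M-1$ this is at most $1/3$, provided $C_0$ is large enough. Removing the conditioning yields $\mathrm{pr}(|Z_{M-1}|=1)\geqslant1/2$, and (9) completes the proof. □

## 4. Theoretical results: the worst dataset

Inequalities (6) and (7) reveal a trade-off. The slope of $\ell$ can increase only through the $T-D$ repeated counts, whereas a steep ascent needs many nonzero cells or a large prior shape $b$. The deepest valley divides the counts between these two uses.

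**Theorem 2.** *Under* (1), *every dataset satisfies*
$$
H\leqslant(3-2\sqrt2)(T+b)\log k+S.
$$
*Conversely, for all sufficiently large $k$, all $T\geqslant3k$ and all $b\in\{1,\ldots,k\}$, there is a dataset with $k$ categories and total count $T$ for which*
$$
H\geqslant(3-2\sqrt2)(T+b)\log k-CT\log\log k.
$$

By Theorem 1, the worst-case expected time of the best alternating sampler is thus
$$
k^{\{3-2\sqrt2+o(1)\}(T+b)}\qquad(k\to\infty,\ T\geqslant3k),
$$
and the composite algorithm attains it. The result holds even for $b=1$, so the slow behaviour does not require a prior that pulls $\omega$ towards large values.

*Proof of Theorem* 2. Put $L=\log k$. Take a triple in $[0,L]$ whose value in (4) is $d>0$. Let $\sigma_-$ be the average rate of descent of $\ell$ on $[x_1,x_2]$, and let $\sigma_+$ be its average rate of ascent on $[x_2,x_3]$. Then (6) gives $\sigma_++\sigma_-\leqslant T-D$, and (7) gives $\sigma_+\leqslant b+D$. Hence $2\sigma_++\sigma_-\leqslant T+b$. By the Cauchy–Schwarz inequality,
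$$
L\geqslant d\Big(\frac1{\sigma_+}+\frac1{\sigma_-}\Big)\geqslant\frac{d\,(1+\sqrt2)^2}{T+b}.
$$
As $(1+\sqrt2)^{-2}=3-2\sqrt2$, the upper bound follows from Lemma 1.

For the construction, set
$$
\sigma=\frac{T+b}{2+\sqrt2},\qquad A=\sigma-b,\qquad R=T-A=(1+\sqrt2)\sigma.
$$
The assumption $T\geqslant3k$ ensures that $A>0$. Let $w=\lceil k/L\rceil$, $r=\lceil k^{\sqrt2-1}\rceil$ and $n=\lceil L\rceil$, so that $w+r<k$ for large $k$. The table has three kinds of row.

(a) There are $\lfloor A/w\rfloor$ rows with a one in each of the first $w$ columns and zeros elsewhere.

(b) For each of the next $r$ columns, there are $\lfloor R/(rn)\rfloor$ rows with count $n$ in that column and zeros elsewhere.

(c) The remaining counts, fewer than $w+rn=O(k/L)$, form rows of total one in the last column.

By Lemma 2, uniformly for $0\leqslant x\leqslant L$,
$$
\ell(x)=\text{constant}+bx+\sum_i\log\frac{\prod_j(\omega\hat\lambda_j)_{y_{ij}}}{(\omega)_{n_i}}+O(T).
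$$
We evaluate each summand up to a constant free of $x$. A row of type (c) contributes nothing. Since $w!\leqslant(\omega)_w\leqslant(2k)^w$, a row of type (a) contributes $wx+O(w\log L)$.

For a row of type (b), the relevant $r\hat\lambda_j$ is bounded away from zero and infinity. For $1\leqslant m<n$ and $a>0$,
$$
\max(a,1)\leqslant a+m\leqslant n\max(a,1). \tag{15}
$$
The row therefore contributes
$$
\sum_{m=1}^{n-1}\log\frac{\omega\hat\lambda_j+m}{\omega+m}=-(n-1)\min(x,\log r)+O(n\log L).
$$

On summing over rows, the rounding and the difference between $n-1$ and $n$ alter the coefficients by $O(T/L)$. Thus
$$
\ell(x)=\text{constant}+\sigma x-R\min(x,\log r)+O(T\log L).
$$
The main term has slope $-\sqrt2\,\sigma$ up to $\log r=(\sqrt2-1)L+O(1)$, and slope $\sigma$ afterwards. Its fall and its rise on $[0,L]$ both equal $(2-\sqrt2)\sigma L+O(T)$. Finally, $(2-\sqrt2)\sigma=(3-2\sqrt2)(T+b)$. □

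## 5. Illustration: data with Zipf frequencies

Deep valleys also arise in data generated by the sampling model. Fix $n\geqslant2$ and $\omega_0>0$. Let the rows be independent Dirichlet-multinomial vectors with total $n$, concentration $\omega_0$ and mean
$$
\lambda_j^0=j^{-1}\Big/\sum_{l=1}^kl^{-1}\qquad(j=1,\ldots,k).
$$
This is Zipf's law, a standard description of word frequencies. Let $k\to\infty$ with $N/k\to c\in(0,\infty)$, and define
$$
\kappa=\sum_{m=1}^{n-1}\frac m{\omega_0+m},\qquad \rho=c\kappa.
$$
The proof below shows that $\rho$ is the limit of $(T-D)/k$, the number of within-row repeats per category.

**Theorem 3.** *For these data, take the default prior $b=k$.*

(i) *If $\rho<1$, then $H=0$ with probability tending to one.*

(ii) *If $\rho>1$, then, in probability,*
$$
\frac H{k\log k}\to\frac{\{\min(1,\rho-1)\}^2}{2\rho}.
$$

By Theorem 1, the composite algorithm with a suitable block size needs $O(k^8)$ expected iterations below the threshold, whereas above it every alternating sampler needs $k^{\Omega(k)}$. Both statements hold with probability tending to one over the data. For example, if $n=2$ and $\omega_0=1$, the threshold is at $N/k=2$. With $N=4k$, the optimal time is $k^{\{1/4+o_p(1)\}k}$.

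*Proof of Theorem* 3. Each $\hat\lambda_j$ is an average of $N$ independent variables in $[0,1]$ with mean $\lambda_j^0$, so $E(\hat\lambda_j^2)\leqslant(\lambda_j^0)^2+\lambda_j^0/N$. Using $|\log t|\leqslant t+1/t$, we obtain
$$
E\Big\{\sum_{j:\hat\lambda_j>0}\hat\lambda_j\,\big|\log(\hat\lambda_j/\lambda_j^0)\big|\Big\}\leqslant2+k/N.
$$
The error in Lemma 2 is therefore $O_p(k)$, uniformly in $x$.

Put $L=\log k$ and $\eta_j=-(\log\lambda_j^0)/L$. By (15), uniformly for $0\leqslant\xi\leqslant1$,
$$
\Lambda(\xi L)-\Lambda(0)=L\sum_iG_i(\xi)+O_p(k),\qquad
G_i(\xi)=\sum_{j:y_{ij}>0}\{\xi+(y_{ij}-1)(\xi-\eta_j)_+\}.
$$

A row can be generated by the urn scheme of Blackwell & MacQueen (1973). Draw $m+1$ copies a uniformly chosen earlier draw with probability $m/(\omega_0+m)$, and otherwise takes a fresh label from $\lambda^0$. The expected number of copies is $\kappa$, and the fresh labels are independent of the copying pattern. Since $\sum_j(\lambda_j^0)^2\to0$, the fresh labels in a given row are distinct with probability tending to one. For a label $j$ drawn from $\lambda^0$, the variable $\eta_j$ converges in distribution to $\mathrm{Un}(0,1)$. It follows that
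$$
E\{G_i(\xi)\}\to(n-\kappa)\xi+\kappa\xi^2/2,
$$
and that $(T-D)/k\to\rho$ in probability.

The functions $G_i$ are independent, bounded by $n$ and $n$-Lipschitz. Chebyshev's inequality on a finite grid gives, in probability and uniformly on $[0,1]$,
$$
\frac{\Lambda(\xi L)-\Lambda(0)-T\xi L}{kL}\to-\rho\xi+\frac{\rho\xi^2}2. \tag{16}
$$
Since $V(x)=(T-k)x+O(k)$ on $[0,L]$, we also have
$$
\frac{\ell(\xi L)-\ell(0)}{kL}\to(1-\rho)\xi+\frac{\rho\xi^2}2. \tag{17}
$$
For $\rho>1$, this parabola has its minimum at $\xi=1-1/\rho$. Its values at $0$ and $1$ exceed the minimum by $(\rho-1)^2/(2\rho)$ and $1/(2\rho)$, respectively. Together with $H_0\leqslant H\leqslant H_0+S$, this proves (ii).

For (i), the limit (17) gives only $H=o_p(k\log k)$, and we must exclude shallower valleys. Let $J(x)=T-\Lambda'(x)$, a nonincreasing function with values in $[0,T-D]$. We first show that, for every dataset,
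$$
\Lambda''(x)\leqslant J(x). \tag{18}
$$
Consider the convex set of points $(\alpha,u)$ with $\alpha_j\geqslant0$ and $0\leqslant u_{ijm}\leqslant\alpha_j+m$ for $0\leqslant m<y_{ij}$. Its section at $\sum_j\alpha_j=\omega$ has dimension $S-1$. The volume of that section is proportional to $e^{v(x)}$, where $v(x)=(k-1)x+\Lambda(x)$.

By the Brunn–Minkowski inequality, the $d$th root of the volume of parallel $d$-dimensional sections of a convex set is concave in their position (Gardner, 2002). Hence $e^{v/(S-1)}$ is concave in $\omega$, which is equivalent to
$$
v''\leqslant\frac{v'}{S-1}\,(S-1-v').
$$
Since $0\leqslant v'\leqslant S-1$ and $S-1-v'=J$, this proves (18). Combining it with (3) gives
$$
\ell'(x)\geqslant k-\omega-J(x),\qquad \ell''(x)\leqslant J(x)-\omega. \tag{19}
$$

Suppose that $\rho<1$, and put $\epsilon=(1-\rho)/2$. For $0<\delta<1/2$, the value $J\{(1-\delta)L\}$ is at most the average of $J$ over $[(1-2\delta)L,(1-\delta)L]$. By (16), this average divided by $k$ tends to $3\rho\delta/2$. Since $\delta$ is arbitrary and $\log(\epsilon k)/L\to1$, we conclude that $J\{\log(\epsilon k)\}=o_p(k)$.

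With probability tending to one, therefore, $T-D<(1-\epsilon)k$ and $J\{\log(\epsilon k)\}<k/2$. On this event, (19) shows that $\ell'>0$ for $\omega\leqslant\epsilon k$, that $\ell'>0$ for $\epsilon k\leqslant\omega\leqslant k/2$, and that $\ell''<0$ for $\omega\geqslant k/2$. Thus $f$ is unimodal. □

The second peak in (17) is created by the default prior, under which $\omega$ has mean $k$. When $\rho>2$, the limit (17) and the tail bounds of Lemma 1 show that the posterior probability beyond the valley tends to zero. That region then has negligible posterior mass, but a perfect sampler must still wait for the paths started there.

## 6. Concluding remarks

The lower bounds in §§ 4–5 persist if each iteration also includes a $\pi$-preserving move that changes $\log\omega$ by at most one. An example is a bounded Metropolis step with $z$ integrated out and then redrawn. By (5), such a move crosses $x_2$ in a given direction with stationary probability at most $e^{4S}f(x_2)$. The proof of Theorem 1(i) then gives $E(\tau)\geqslant e^{H-CS}$, which has the same leading exponent in both settings.

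The bounds do not apply to methods that draw $K$ directly. From (2),
$$
\pi(z)\propto\frac{\int e^{Kx-V(x)}\,\mathrm dx}{\Gamma(K+k)}\prod_jc_j(z_j)\,z_j!.
$$
After at most $T$ univariate integrations, convolution gives the distribution of $K$ in $O(S^2)$ arithmetic operations. Then $z$ can be drawn by backward sampling, and $\alpha$ given $z$. Catalano & Del Sole (2025) develop an exact sampler based on Stirling number expansions for the hierarchical Dirichlet process. The obstruction we have found thus belongs to the alternating dynamics. The same convolution expresses $f$ as a finite mixture of the $q_K$, so $H$ can be examined numerically before any chain is run.

Our results are restricted to the priors (1) and to schedules chosen in advance. The polynomial factors in Theorem 1 are too large to guide the choice of $M$ in practice. They also leave room for worthwhile gains from better couplings when $H$ is small, and finding the correct polynomial order in that regime remains open.
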